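\documentclass[12pt,leqno]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{notation}{Notation}
\numberwithin{equation}{section}

\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Ee}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Ww}{\mathbb{W}}
\newcommand{\Escr}{\mathscr{E}}
\newcommand{\Dscr}{\mathscr{D}}
\newcommand{\Pscr}{\mathscr{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eup}{\mathrm{e}}
\newcommand{\Vol}{\mathrm{Vol}}

\begin{document}
\allowdisplaybreaks

\title{\textbf{A short proof of the Wasserstein convergence rates for the empirical measure of a subordinated process}}
\author{Claude}
\date{Autonomous unpublished manuscript}
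\maketitle

\begin{abstract}\noindent
We give a short proof of the three theorems of Schilling and Wu on the empirical measure of the process generated by $-(-L)^\alpha+Z$. Here $L$ is a weighted Laplacian on a compact connected $d$-dimensional manifold with empty or smooth boundary, and $Z$ is a divergence-free vector field. The theorems are an upper bound in $p$-Wasserstein distance for all $\alpha\in(0,1]$ and $p\in[1,\infty)$, a matching lower bound if $\alpha>1/2$ or $Z=0$, and the renormalization limit for $p=2$, $(\alpha,d)=(1/2,3)$, $Z=0$. All three are derived from a two-term recursion for the moments of an additive functional. The proof also extends the upper bound to every initial distribution, and the lower bound to $\alpha=1/2$ with $Z\neq0$.
\end{abstract}

\section{Introduction and Main Results}

How fast does an empirical measure approach its limit in Wasserstein distance? For $n$ independent uniform points in $[0,1]^d$ the distance is of order $n^{-1/2}$ if $d=1$, of order $(n^{-1}\log n)^{1/2}$ if $d=2$, and of order $n^{-1/d}$ if $d\geq3$; the critical case is the theorem of Ajtai, Koml\'os and Tusn\'ady \cite{AKT}. Ambrosio, Stra and Trevisan \cite{AST} found the constant for $p=d=2$. They smooth the empirical measure by the heat semigroup and compare the transport cost with the energy of the solution of a Poisson equation.

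This PDE approach was carried over to diffusions in \cite{WZ,WWZ,TWZ} and to subordinated diffusions in \cite{WW,W23}. For the latter, Schilling and Wu \cite{SW} obtained rates for all $p$ and a limit in the critical dimension. Their proof, like those in \cite{WWZ,TWZ}, starts from a Bernstein-type inequality based on \cite{Wu,GGW}. Other routes to such inequalities are given in \cite{HL,Z26}, and upper bounds for much more general ergodic processes in \cite{SWWZ,PP}. The purpose of this note is a simpler proof of the three theorems of \cite{SW}.

The setting is that of \cite{SW}. Let $M$ be a compact connected Riemannian manifold of dimension $d$, with distance $\rho$ and with empty or smooth boundary; convexity is not assumed. Let $V\in C^2(M)$ be such that $\mu=\eup^{V}\dd x$ has mass one. The operator $L=\Delta+\nabla V\cdot\nabla$, with Neumann conditions, has semigroup $P_t$ and heat kernel $p_t$ relative to $\mu$. Its non-constant orthonormal eigenfunctions are $\phi_i$, with $-L\phi_i=\lambda_i\phi_i$ and $0<\lambda_1\leq\lambda_2\leq\dots$. Let $Z$ be a $C^1$ vector field with $\mu(Z\varphi)=0$ for all $\varphi\in C^1(M)$, so that $Z$ is antisymmetric in $L^2(\mu)$.

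For $\alpha\in(0,1]$, let $(X_t)_{t\ge0}$ be the Markov process generated by $\Lcal=-(-L)^\alpha+Z$. We write $Q_t$ for its semigroup and $q_t$ for its transition density relative to the invariant measure $\mu$. In $L^2(\mu)$, the generator and its adjoint are the closures of $-(-L)^\alpha\pm Z$ on $\Dscr(L)$.\footnote{This is not an extra assumption. Integration by parts gives $|\langle Zw,Lw\rangle|\leq C\|\nabla w\|_2^2$ on $\Dscr(L)$. For $\lambda>C$ and $\varphi\in H^1(M)$, testing $(\lambda-\delta L+(-L)^\alpha\mp Z)w_\delta=\varphi$ with $-Lw_\delta$ shows that $\delta\|Lw_\delta\|_2^2$ stays bounded as $\delta\downarrow0$. So $\lambda+(-L)^\alpha\mp Z$ has dense range. By the Lumer--Phillips theorem both closures are maximal dissipative, and hence adjoint to each other.} Therefore
\begin{gather}\label{form}
	\langle-\Lcal w,w\rangle=\Escr(w):=\|(-L)^{\alpha/2}w\|_2^2,\quad w\in\Dscr(\Lcal),
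\end{gather}
and the same holds for $\Lcal^*$. The empirical measure is $\mu_T:=\frac1T\int_0^T\delta_{X_t}\,\dd t$. On the set $\Pscr$ of probability measures on $M$ we use the distance $\Ww_p(\nu,\nu'):=\inf_\pi(\int\rho^p\,\dd\pi)^{1/p}$, where $\pi$ runs through the couplings of $\nu$ and $\nu'$. Put
\begin{gather*}
	\gamma(T):=
	\begin{cases}
	T^{-1/2}, &d<2(1+\alpha),\\
	(T^{-1}\log T)^{1/2}, &d=2(1+\alpha),\\
	T^{-1/(d-2\alpha)}, &d>2(1+\alpha).
	\end{cases}
\end{gather*}

\begin{theorem}[Upper bound]\label{upper}
For all $\alpha\in(0,1]$, $p\in[1,\infty)$ and $q\in(0,\infty)$,
\begin{gather*}
	\sup_{\nu\in\Pscr}\Ee^\nu[\Ww_p^q(\mu_T,\mu)]\lesssim\gamma(T)^q,\quad T\gg1.
\end{gather*}
\end{theorem}

\begin{theorem}[Lower bound]\label{lower}
Suppose that $\alpha\in[1/2,1]$, or that $Z=0$ and $\alpha\in(0,1]$. For all $p\in[1,\infty)$ and $q\in(0,\infty)$,
\begin{gather*}
	\inf_{\nu\in\Pscr}\Ee^\nu[\Ww_p^q(\mu_T,\mu)]\gtrsim\gamma(T)^q,\quad T\gg1.
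\end{gather*}
\end{theorem}

\begin{theorem}\label{limit}
If $d=3$, $\alpha=1/2$ and $Z=0$, then
\begin{gather*}
	\sup_{\nu\in\Pscr}\left|\frac T{\log T}\Ee^\nu[\Ww_2^2(\mu_T,\mu)]-\frac{\Vol(M)}{2\pi^2}\right|
	\lesssim\sqrt{\frac{\log\log T}{\log T}},\quad T\gg1.
\end{gather*}
\end{theorem}

These statements contain \cite[Theorems 1.1--1.3]{SW}. There the upper bound requires $\nu=h\mu$ and carries an $L^r(\mu)$-norm of $h$ as a factor, which is at least one, and the lower bound for $Z\neq0$ requires $\alpha>1/2$. For $\alpha=1$, the rate from an arbitrary starting point is proved in \cite{WWZ} for a range of $p$ depending on $d$, and is conjectured for all $p$ in the introduction of \cite{TWZ}.

We keep the PDE framework. It consists of the transport inequality in Lemma~\ref{moser}, the Lipschitz truncation in Lemma~\ref{lusin}, and the use of two smoothing scales in Section~\ref{sec-limit}; all three come from earlier work. The simplifications are these.
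\begin{itemize}
\item A recursion for moments (Lemma~\ref{kac}) replaces the deviation inequality. It is applied using only $L^1$ and $L^\infty$ bounds. So fractional Sobolev inequalities and Riesz transforms are not needed, and one computation covers all $(\alpha,d)$.
\item The recursion is uniform in the starting point. This removes the minorization and coupling arguments by which \cite{SW} passes from $\Pp^\mu$ to other initial laws.
\item The drift is controlled by testing one Poisson equation (Lemma~\ref{var}), without gradient estimates for $Q_t$.
\item The sharp lower bound for $\Ww_2$ comes from one test function and first derivatives (Lemma~\ref{sharp}). We need no bounds on $\nabla^2p_t$ or $\nabla^3p_t$, no construction of optimal maps and no stability theorem for flows.
\end{itemize}

We use three standard facts about $L$; none involves $\alpha$ or $Z$. First, the spectral gap and the Gaussian bound $p_t(x,y)\lesssim t^{-d/2}\eup^{-c\rho(x,y)^2/t}$, $t\leq1$, give
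\begin{gather}\label{heat}
	\|P_t-\mu\|_{1\to\infty}\lesssim t^{-d/2}\eup^{-ct},\qquad
	\sup_{\nu\in\Pscr}\Ww_p(\nu,\nu P_t)\lesssim\sqrt t,\qquad t>0;
\end{gather}
see \cite{St} or \cite[(2.6), (2.10)]{WWZ}. Second, for Lipschitz functions $\varphi$,
\begin{align}
	|\nabla P_t\varphi|^2&\leq(1+C\sqrt t)\,P_t|\nabla\varphi|^2, &&0<t\leq1,\label{grad1}\\
	\|\nabla P_t\varphi\|_\infty&\lesssim t^{-1/2}\eup^{-ct}\|\varphi\|_\infty, &&t>0.\label{grad2}
\end{align}
Without boundary these are the Bakry--\'Emery estimates \cite{BGL}, the decay for large $t$ coming from \eqref{heat}. With boundary they follow from \cite[Theorem 1.1(3),(7)]{W10}, which builds on \cite{Hsu}. The factor in \eqref{grad1} appears there as $\eup^{Ct}\Ee^x\eup^{Cl_t}$, where $l_t$ is the boundary local time of the $L$-diffusion. It\^o's formula for a function with normal derivative one gives $\sup_x\Ee^xl_t\lesssim\sqrt t$, so this factor is $1+O(\sqrt t)$ by Khas'minskii's lemma \cite{Kh,FP}. Third,
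\begin{gather}\label{trace}
	\Theta(t):=\sum_{i\geq1}\eup^{-\lambda_it}=\frac{\Vol(M)}{(4\pi t)^{d/2}}\big(1+O(\sqrt t)\big),\quad t\to0.
\end{gather}
For $V=0$ see \cite{MS}; call the eigenvalues in that case $\lambda_i^0$. In general, substituting $\varphi=\eup^{-V/2}\psi$ in the min-max principle gives $|\lambda_i^{1/2}-(\lambda_i^0)^{1/2}|\leq\frac12\|\nabla V\|_\infty$. This changes the $i$th term by $O(\sqrt t\,\eup^{-\lambda_i^0t/4})$, so \eqref{trace} persists.

\begin{notation}
We write $\|\cdot\|_p$ for the norm of $L^p(\mu)$, $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\mu)$, and $\|\cdot\|_{p\to q}$ for operator norms. The superscript in $\Ee^\nu$ is the initial law. The constants $c,C>0$, and those implied by $\lesssim$, $\asymp$, $O(\cdot)$ and $T\gg1$, may depend on $M,V,Z,\alpha,p,q$. They never depend on $T$, $\nu$, the smoothing time $\epsilon$ or the order $n$ of a moment.
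\end{notation}

\section{A moment inequality}

For measurable $h\geq0$ define
\begin{gather*}
	Kh(x):=\int_0^\infty\!\!\int_M|q_t(x,z)-1|\,h(z)\,\mu(\dd z)\,\dd t,
\end{gather*}
and define $K^*h$ in the same way with $q_t(z,x)$ in place of $q_t(x,z)$. The next lemma is a centred version of Khas'minskii's argument \cite{Kh} and rests on Kac's moment formula, see \cite{FP}. Related moment expansions appear in \cite[Lemma 2.5]{WZ} and \cite[Lemma 15]{Z23}, and a recursive approach to Rosenthal inequalities for Markov chains in \cite{DMNSS}.

\begin{lemma}\label{kac}
Let $g$ be bounded and measurable with $\mu(g)=0$, and put $a:=\mu(|g|\,K|g|)$ and $b:=\sup_xK|g|(x)$. For all $T>0$, $\nu\in\Pscr$ and even $n\geq2$,
\begin{gather*}
	\big(\Ee^\nu[\mu_T(g)^n]\big)^{1/n}\leq n\left(\sqrt{\frac aT}+\frac bT\right),\qquad
	\left|\Ee^\nu[\mu_T(g)^2]-\Ee^\mu[\mu_T(g)^2]\right|\leq\frac{2b^2}{T^2}.
\end{gather*}
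\end{lemma}

\begin{proof}
Let $S_t:=\int_0^tg(X_s)\,\dd s$, $F_t^k(x):=\Ee^x[S_t^k]/k!$ and $m_k:=\sup_{t\leq T,\,x\in M}|F_t^k(x)|$. For $k\geq1$ we have $S_t^k=k\int_0^tg(X_s)(S_t-S_s)^{k-1}\,\dd s$. The Markov property and the invariance of $\mu$ give
\begin{gather}\label{rec}
	F_t^k=\int_0^tQ_s\big(gF_{t-s}^{k-1}\big)\,\dd s,\qquad
	\mu(F_t^k)=\int_0^t\mu\big(gF_{t-s}^{k-1}\big)\,\dd s.
\end{gather}
Subtracting, we get the pointwise bound
\begin{gather}\label{osc}
	|F_t^k-\mu(F_t^k)|\leq m_{k-1}\,K|g|,\quad t\leq T.
\end{gather}
As $m_0=1$ and $\mu(F_t^1)=0$, this shows $m_1\leq b$. Now let $k\geq2$. Since $\mu(g)=0$, we may subtract from $F_{t-s}^{k-1}$ its mean in the second formula of \eqref{rec}. Then \eqref{osc} for $k-1$ gives $|\mu(F_t^k)|\leq Ta\,m_{k-2}$. Together with \eqref{osc} for $k$, this yields
\begin{gather*}
	m_k\leq b\,m_{k-1}+Ta\,m_{k-2}.
\end{gather*}
By induction $m_k\leq(b+\sqrt{Ta})^k$, and the first claim follows from $n!\leq n^n$. The second claim is \eqref{osc} with $k=2$, integrated against $\nu$.
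\end{proof}

To bound $K$ we introduce the exponents
\begin{gather*}
	\beta:=\max\{d/2-\alpha,\;3/4\},\qquad\kappa:=\alpha+\beta.
\end{gather*}
The three cases in the definition of $\gamma$ are $\beta<1$, $\beta=1$ and $\beta>1$. Since $\kappa\geq d/2$, \eqref{heat} implies
\begin{gather}\label{ultra}
	\sup_{x,y}|p_s(x,y)-1|\lesssim s^{-\kappa},\quad s>0.
\end{gather}

\begin{lemma}\label{green}
If $s>0$, $0\leq h\leq s^{-\kappa}$ and $\mu(h)\leq1$, then $\sup_xKh(x)+\|K^*h\|_\infty\lesssim s^{-\beta}$.
\end{lemma}

\begin{proof}
We use Nash's argument, see \cite{CKS}. Let $\varphi\in\Dscr(\Lcal)$ with $\mu(\varphi)=0$ and $\|\varphi\|_1\leq1$. By \eqref{ultra} and $1-\eup^{-x}\leq x^\alpha$,
\begin{gather*}
	\|\varphi\|_2^2=\langle\varphi,P_r\varphi\rangle+\langle\varphi,\varphi-P_r\varphi\rangle\leq Cr^{-\kappa}+r^\alpha\Escr(\varphi),\quad r>0.
\end{gather*}
Optimizing in $r$ gives $\Escr(\varphi)\gtrsim\|\varphi\|_2^{2+2\alpha/\kappa}$. This applies to $Q_t\varphi$ too. By \eqref{form}, $y(t):=\|Q_t\varphi\|_2^2$ satisfies $y'\leq-cy^{1+\alpha/\kappa}$, so $y(t)\lesssim t^{-\kappa/\alpha}$. By density $\|Q_t-\mu\|_{1\to2}\lesssim t^{-\kappa/(2\alpha)}$, and the same holds for $Q_t^*$. Hence $\|Q_t-\mu\|_{1\to\infty}\lesssim t^{-\kappa/\alpha}$. By the Chapman--Kolmogorov equation, $\|q_t(x,\cdot)-1\|_\infty\lesssim t^{-\kappa/\alpha}$ for every $x$.

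On the other hand, $|q_t-1|$ has integral at most $2$ in either variable. So $Kh$ and $K^*h$ are bounded by $C\int_0^\infty\min\{s^{-\kappa},t^{-\kappa/\alpha}\}\,\dd t\lesssim s^{\alpha-\kappa}$.
\end{proof}

Let $f_\epsilon(y):=\mu_T(p_\epsilon(\cdot,y))$ be the density of $\mu_TP_\epsilon$, and let
\begin{gather}\label{energy}
	u_\epsilon:=(-L)^{-1}(f_\epsilon-1)=\int_\epsilon^\infty(f_s-1)\,\dd s,
	\quad\text{so that}\quad
	\|\nabla u_\epsilon\|_2^2=\sum_{i\geq1}\frac{\eup^{-2\lambda_i\epsilon}}{\lambda_i}\mu_T(\phi_i)^2.
\end{gather}
For $\epsilon\in(0,1]$ we put
\begin{gather*}
	N:=T\epsilon^\beta,\qquad\sigma^2:=\frac1T\int_\epsilon^2s^{-\beta}\,\dd s.
\end{gather*}
Restricting the integral to $[\epsilon,2\epsilon]$ shows that $\epsilon/N\lesssim\sigma^2$.

\begin{proposition}\label{main}
Let $\epsilon\in(0,1]$ and $N\geq1$. For all $\nu\in\Pscr$ and even $n\geq2$,
\begin{gather}
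	\big(\Ee^\nu\|\nabla u_\epsilon\|_n^n\big)^{1/n}\lesssim n\sigma,\qquad
	\big(\Ee^\nu\|f_\epsilon-1\|_n^n\big)^{1/n}\lesssim nN^{-1/2},\label{mom}\\
	\left|\Ee^\nu\|\nabla u_\epsilon\|_2^2-\Ee^\mu\|\nabla u_\epsilon\|_2^2\right|\lesssim\epsilon/N^2\lesssim\sigma^2/N.\label{start}
\end{gather}
\end{proposition}

\begin{proof}
Fix $y\in M$ and a unit vector $\theta\in T_yM$. Let $g_s(x)$ be the derivative of $p_s(x,\cdot)$ at $y$ in the direction $\theta$. Then $\partial_\theta u_\epsilon(y)=\mu_T(g)$, where $g:=\int_\epsilon^\infty g_s\,\dd s$ has mean zero. We have $\mu(g_s\varphi)=\partial_\theta P_s\varphi(y)$ and $p_s(x,\cdot)-1=P_{s/2}(p_{s/2}(x,\cdot)-1)$. Thus \eqref{grad2} and \eqref{ultra} give
\begin{gather*}
	\|g_s\|_1\lesssim s^{-1/2}\eup^{-cs},\qquad\|g_s\|_\infty\lesssim s^{-1/2}\eup^{-cs}s^{-\kappa}.
\end{gather*}
By Lemma~\ref{green}, both $K|g_s|$ and $K^*|g_s|$ are $\lesssim s^{-1/2-\beta}\eup^{-cs}$. The quantities in Lemma~\ref{kac} therefore satisfy
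\begin{align*}
	b&\lesssim\int_\epsilon^\infty s^{-1/2-\beta}\,\dd s\lesssim\epsilon^{1/2-\beta}=\frac{T\sqrt\epsilon}N\lesssim T\sigma,\\
	a&\leq\int_\epsilon^\infty\!\!\int_\epsilon^s\|g_r\|_1\,\big\|(K+K^*)|g_s|\big\|_\infty\,\dd r\,\dd s
	\lesssim\int_\epsilon^\infty s^{-\beta}\eup^{-cs}\,\dd s\lesssim T\sigma^2.
\end{align*}
Apply Lemma~\ref{kac}, sum over an orthonormal basis of $T_yM$, and integrate in $y$. This proves both claims about $\nabla u_\epsilon$.

For $f_\epsilon-1$ take $g=p_\epsilon(\cdot,y)-1$. Here $\|g\|_1\leq2$ and $\|g\|_\infty\lesssim\epsilon^{-\kappa}$, so $a\leq2b\lesssim\epsilon^{-\beta}=T/N$, and Lemma~\ref{kac} applies again.
\end{proof}

The definition of $\gamma$ enters only through the following observation. For fixed $R\geq1$ and $T\gg1$,
\begin{gather}\label{choice}
	\epsilon=R\gamma(T)^2\quad\Longrightarrow\quad N\geq R^\beta\quad\text{and}\quad\sigma\asymp\gamma(T),
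\end{gather}
with constants depending on $R$. Indeed, $T\gamma(T)^{2\beta}\geq1$, with equality if $\beta>1$, and $T\sigma^2$ has order $1$, $\log(2/\epsilon)$ or $\epsilon^{1-\beta}$ according as $\beta<1$, $\beta=1$ or $\beta>1$.

\section{The upper bound -- proof of Theorem~\ref{upper}}

The following transport inequality is known from \cite{Pe,AST,Le}. We recall its proof by Moser's flow \cite{Mo}, which shows that the boundary plays no role.

\begin{lemma}\label{moser}
Let $h_0,h_1\in C^1(M)$ be probability densities relative to $\mu$ with $h_j\geq m_j>0$, and let $v:=(-L)^{-1}(h_1-h_0)$. For $p\geq1$,
\begin{gather*}
	\Ww_p(h_0\mu,h_1\mu)\leq\min\left\{p\,m_0^{1/p-1},\;(m_0\wedge m_1)^{1/p-1}\right\}\|\nabla v\|_p.
\end{gather*}
\end{lemma}

\begin{proof}
Put $h_s:=(1-s)h_0+sh_1$. The field $Y_s:=\nabla v/h_s$ is $C^1$ and tangent to $\partial M$, and $\partial_sh_s+\operatorname{div}_\mu(h_sY_s)=0$. So its flow carries $h_0\mu$ to $h_s\mu$. By Minkowski's inequality, $\Ww_p(h_0\mu,h_1\mu)\leq\int_0^1\mu(|\nabla v|^ph_s^{1-p})^{1/p}\,\dd s$. Now use $h_s\geq(1-s)m_0$ or $h_s\geq m_0\wedge m_1$.
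\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
Fix an even $n\geq\max\{p,q\}$ and take $\epsilon=\gamma(T)^2$. By \eqref{heat} and Lemma~\ref{moser} with $h_0=1$ and $h_1=f_\epsilon$,
\begin{gather*}
	\Ww_p(\mu_T,\mu)\leq\Ww_n(\mu_T,f_\epsilon\mu)+\Ww_n(f_\epsilon\mu,\mu)\lesssim\sqrt\epsilon+\|\nabla u_\epsilon\|_n.
\end{gather*}
By \eqref{mom} and \eqref{choice}, the right-hand side has $L^n(\Pp^\nu)$-norm $\lesssim\gamma(T)$.
\end{proof}

\section{The lower bound -- proof of Theorem~\ref{lower}}

We first estimate the terms of the series in \eqref{energy}. By \eqref{form}, $\|Q_t-\mu\|_{2\to2}\leq\eup^{-\lambda_1^\alpha t}$, so $\Sigma_i:=\int_0^\infty\langle\phi_i,Q_t\phi_i\rangle\,\dd t$ is well defined. The treatment of $Z$ below is in the spirit of the sector conditions in \cite{KLO}.

\begin{lemma}\label{var}
Uniformly in $i\geq1$ and $T\geq1$,
\begin{gather}\label{clt}
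	T\,\Ee^\mu[\mu_T(\phi_i)^2]=2\Sigma_i\big(1+O(1/T)\big).
\end{gather}
If $Z=0$, then $\Sigma_i=\lambda_i^{-\alpha}$. If $\alpha\geq1/2$, then $\Sigma_i\gtrsim\lambda_i^{-\alpha}$ uniformly in $i$.
\end{lemma}

\begin{proof}
We drop the index $i$. The functions $w:=\int_0^\infty Q_t\phi\,\dd t$ and $w^*:=\int_0^\infty Q_t^*\phi\,\dd t$ have mean zero and solve $-\Lcal w=\phi=-\Lcal^*w^*$. By \eqref{form}, $\Escr(w)=\Escr(w^*)=\Sigma$. Hence $\|w\|_2^2$ and $\|w^*\|_2^2$ are at most $\lambda_1^{-\alpha}\Sigma$, and \eqref{clt} follows from
\begin{gather*}
	T^2\,\Ee^\mu[\mu_T(\phi)^2]=2\int_0^T\langle\phi,w-Q_tw\rangle\,\dd t=2T\Sigma-2\langle w^*,w-Q_Tw\rangle.
\end{gather*}
If $Z=0$, then $w=\lambda^{-\alpha}\phi$. In general write $w=w'+w''$, where $w'$ is the projection onto the eigenfunctions with eigenvalue at most $\lambda$. Then $\|\nabla w'\|_2^2\leq\lambda^{1-\alpha}\Sigma$, $\|w''\|_2^2\leq\lambda^{-\alpha}\Sigma$ and $\|\nabla\phi\|_2^2=\lambda$. Therefore
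\begin{gather*}
	1=\langle w,-\Lcal^*\phi\rangle=\lambda^\alpha\Sigma-\langle Zw',\phi\rangle+\langle w'',Z\phi\rangle
	\leq\lambda^\alpha\Sigma+2\|Z\|_\infty\lambda^{1/2-\alpha}\sqrt{\lambda^\alpha\Sigma}.
\end{gather*}
For $\alpha\geq1/2$ we have $\lambda^{1/2-\alpha}\leq\lambda_1^{1/2-\alpha}$, and so $\lambda^\alpha\Sigma\gtrsim1$.
\end{proof}

The next lemma is deterministic. It is the Lipschitz truncation argument of \cite{AST,BL,WZ}, written as an interpolation inequality.

\begin{lemma}\label{lusin}
For $\epsilon\in(0,1]$ we have $\|\nabla u_\epsilon\|_2^3\lesssim\Ww_1(\mu_T,\mu)\,\|\nabla u_\epsilon\|_4^2$.
\end{lemma}

\begin{proof}
Write $u=u_\epsilon$, which we may assume to be non-zero, and let $G$ be the Hardy--Littlewood maximal function of $|\nabla u|$. We use the classical bounds $\|G\|_4\lesssim\|\nabla u\|_4$ and $|u(x)-u(y)|\leq C\rho(x,y)(G(x)+G(y))$; for the latter see \cite[Theorem 3.2]{HK}. Given $\tau>0$, the restriction of $u$ to $\{2CG\leq\tau\}$ extends to a $\tau$-Lipschitz function $v$ on $M$. The set $E:=\{u\neq v\}$ satisfies $\mu(E)\lesssim\tau^{-4}\|\nabla u\|_4^4$, and $\nabla u=\nabla v$ a.e.\ outside $E$. By \eqref{grad1} and by H\"older's inequality, respectively,
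\begin{align*}
	\mu(\nabla u\cdot\nabla v)&=(\mu_T-\mu)(P_\epsilon v)\lesssim\tau\,\Ww_1(\mu_T,\mu),\\
	\mu(\nabla u\cdot\nabla(u-v))&\leq\mu(E)^{1/2}\|\nabla u\|_4^2+\tau\mu(E)^{3/4}\|\nabla u\|_4\lesssim\tau^{-2}\|\nabla u\|_4^4.
\end{align*}
The left-hand sides add up to $\|\nabla u\|_2^2$. Take for $\tau$ a large constant multiple of $\|\nabla u\|_4^2/\|\nabla u\|_2$, so that the second line is at most $\frac12\|\nabla u\|_2^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
By Jensen's inequality it suffices to treat $p=1$ and $q\leq1$. We have
\begin{gather}\label{mellin}
	\sum_{i\geq1}\frac{\eup^{-2\lambda_i\epsilon}}{\lambda_i^{1+\alpha}}=\frac1{\Gamma(1+\alpha)}\int_0^\infty t^\alpha\,\Theta(t+2\epsilon)\,\dd t.
\end{gather}
By \eqref{trace}, this is $\gtrsim\int_\epsilon^2t^{\alpha-d/2}\,\dd t\asymp T\sigma^2$, uniformly in $\epsilon\in(0,1]$. So \eqref{energy}, Lemma~\ref{var} and \eqref{start} give, for $T\gg1$ and $N\geq1$,
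\begin{gather*}
	\Ee^\nu\|\nabla u_\epsilon\|_2^2\geq(c-C/N)\,\sigma^2.
\end{gather*}
Choose $\epsilon$ as in \eqref{choice}, with $R$ fixed so large that $C/N\leq c/2$. Lemma~\ref{lusin} and $\|\nabla u_\epsilon\|_2\leq\|\nabla u_\epsilon\|_4$ imply
\begin{gather*}
	\|\nabla u_\epsilon\|_2^2\leq\|\nabla u_\epsilon\|_2^{3q/2}\|\nabla u_\epsilon\|_4^{2-3q/2}
	\lesssim\Ww_1^{q/2}(\mu_T,\mu)\,\|\nabla u_\epsilon\|_4^{2-q/2}.
\end{gather*}
We take expectations and use the Cauchy--Schwarz inequality and \eqref{mom} with $n=4$. This gives $\sigma^2\lesssim(\Ee^\nu[\Ww_1^q(\mu_T,\mu)])^{1/2}\sigma^{2-q/2}$. Hence $\Ee^\nu[\Ww_1^q(\mu_T,\mu)]\gtrsim\sigma^q\asymp\gamma(T)^q$.
\end{proof}

\section{The renormalization limit -- proof of Theorem~\ref{limit}}\label{sec-limit}

From now on $d=3$, $\alpha=1/2$ and $Z=0$. Then $\beta=1$ and $N=T\epsilon$. Put $c_M:=\Vol(M)/(2\pi^2)$.

\begin{lemma}\label{log}
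Uniformly in $\nu\in\Pscr$ and $1/T\leq\epsilon\leq1$,
\begin{gather*}
	T\,\Ee^\nu\|\nabla u_\epsilon\|_2^2=c_M\log(1/\epsilon)+O(1).
\end{gather*}
\end{lemma}

\begin{proof}
By \eqref{start} we may take $\nu=\mu$, since $T\epsilon/N^2\leq1$. By \eqref{energy}, Lemma~\ref{var} and \eqref{mellin}, the left-hand side is then $1+O(1/T)$ times
\begin{gather*}
	\frac4{\sqrt\pi}\int_0^\infty\sqrt t\,\Theta(t+2\epsilon)\,\dd t
	=c_M\int_0^1\frac{\sqrt t\,\dd t}{(t+2\epsilon)^{3/2}}+O(1)=c_M\log(1/\epsilon)+O(1).
\end{gather*}
Here we used \eqref{trace} and the exponential decay of $\Theta$.
\end{proof}

Next we compare $\Ww_2(\mu_T,\mu)$ with $\|\nabla u_\epsilon\|_2$ for each path. The lower bound integrates a gradient estimate along shortest paths, as in Kuwada's duality \cite{Ku}. The upper bound is the two-scale argument of \cite{AG,TWZ}.

\begin{lemma}\label{sharp}
Let $0<\delta\leq\epsilon\leq1$ and $W:=\Ww_2(\mu_T,\mu)$. Then
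\begin{gather}\label{W-low}
	W\geq(1-C\sqrt\epsilon)\|\nabla u_\epsilon\|_2-C\epsilon^{-1/2}\|\nabla u_\epsilon\|_\infty^2.
\end{gather}
If $\|f_\epsilon-1\|_\infty\leq\xi\leq1/2$, then also
\begin{gather}\label{W-up}
	W\leq(1+\xi)\|\nabla u_\epsilon\|_2+3\big(\|\nabla u_\delta\|_2^2-\|\nabla u_\epsilon\|_2^2\big)^{1/2}+C\sqrt\delta.
\end{gather}
\end{lemma}

\begin{proof}
The test function $v:=P_\epsilon u_\epsilon$ satisfies $\mu_T(v)-\mu(v)=\langle f_\epsilon-1,u_\epsilon\rangle=\|\nabla u_\epsilon\|_2^2$. By \eqref{grad1},
\begin{gather*}
	|\nabla v|^2\leq H:=(1+C\sqrt\epsilon)P_\epsilon|\nabla u_\epsilon|^2.
\end{gather*}
By \eqref{grad2}, $H$ has Lipschitz constant $\Lambda\lesssim\epsilon^{-1/2}\|\nabla u_\epsilon\|_\infty^2$. Integrating along a shortest path from $x$ to $y$, of length $\rho=\rho(x,y)$, we get
\begin{gather*}
	2(v(y)-v(x))\leq2\rho\sqrt{H(x)+\Lambda\rho}\leq\rho^2+H(x)+\Lambda\rho.
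\end{gather*}
Integrate this against an optimal coupling in which $x$ has law $\mu$ and $y$ has law $\mu_T$. Since $\mu(H)=(1+C\sqrt\epsilon)\|\nabla u_\epsilon\|_2^2$, we obtain
\begin{gather*}
	(1-C\sqrt\epsilon)\|\nabla u_\epsilon\|_2^2\leq W^2+\Lambda W\leq(W+\Lambda)^2,
\end{gather*}
and \eqref{W-low} follows.

For \eqref{W-up} we pass from $\mu$ to $f_\epsilon\mu$, then to $f_\delta\mu$, then to $\mu_T$. By Lemma~\ref{moser} and \eqref{heat},
\begin{gather*}
	W\leq(1-\xi)^{-1/2}\big(\|\nabla u_\epsilon\|_2+2\|\nabla(u_\delta-u_\epsilon)\|_2\big)+C\sqrt\delta.
\end{gather*}
Here $(1-\xi)^{-1/2}\leq1+\xi$. The eigenfunction expansion and $(x-y)^2\leq x^2-y^2$ for $x\geq y\geq0$ show that $\|\nabla(u_\delta-u_\epsilon)\|_2^2\leq\|\nabla u_\delta\|_2^2-\|\nabla u_\epsilon\|_2^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{limit}]
Let $\ell:=\log T$. Take $\epsilon=\ell^6/T$, $\delta=1/T$, $\xi=1/\ell$, and an even $n\in[\ell,\ell+2]$. For $m\geq n/2$, Jensen's inequality and \eqref{heat} give
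\begin{gather*}
	\|P_{\epsilon/2}\varphi\|_\infty\leq(CT^{3/2})^{1/m}\|\varphi\|_m\lesssim\|\varphi\|_m.
\end{gather*}
We have $f_\epsilon-1=P_{\epsilon/2}(f_{\epsilon/2}-1)$ and, by \eqref{grad1}, $|\nabla u_\epsilon|^2\lesssim P_{\epsilon/2}|\nabla u_{\epsilon/2}|^2$. So \eqref{mom}, applied at time $\epsilon/2$, yields
\begin{gather*}
	\big(\Ee^\nu\|f_\epsilon-1\|_\infty^n\big)^{1/n}\lesssim\ell^{-2},\qquad
	\big(\Ee^\nu\|\nabla u_\epsilon\|_\infty^n\big)^{1/n}\lesssim\ell^{3/2}T^{-1/2}.
\end{gather*}
By the second bound, the last term in \eqref{W-low} has $L^2(\Pp^\nu)$-norm $O(T^{-1/2})$. By the first, the event $\{\|f_\epsilon-1\|_\infty>\xi\}$ has probability at most $(C/\ell)^n\leq1/T$. On that event we use $W\leq\operatorname{diam}M$, and off it we use \eqref{W-up}. By Lemma~\ref{log},
\begin{gather*}
	A^2:=T\,\Ee^\nu\|\nabla u_\epsilon\|_2^2=c_M\ell+O(\log\ell),\qquad
	T\,\Ee^\nu\big[\|\nabla u_\delta\|_2^2-\|\nabla u_\epsilon\|_2^2\big]=O(\log\ell).
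\end{gather*}
Taking $L^2(\Pp^\nu)$-norms in Lemma~\ref{sharp} now gives
\begin{gather*}
	(1-C\sqrt\epsilon)A-C\leq\big(T\,\Ee^\nu[W^2]\big)^{1/2}\leq(1+1/\ell)A+C\sqrt{\log\ell}.
\end{gather*}
Squaring, we find $T\,\Ee^\nu[W^2]=c_M\ell+O(\sqrt{\ell\log\ell})$, uniformly in $\nu$. Division by $\ell$ proves the theorem.
\end{proof}

\end{document}
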